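\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the multivariate CLT\\
for typical weighted sums with rate $O(1/n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a weighted sum of $n$ independent centered random vectors in $\R^k$
with identity covariance and finite average fourth moment $\delta^4$.
Ayvazyan and Ulyanov proved that, for fixed $k$ and most unit vectors of
weights, its law is within $O(\delta^4/n)$ of the standard normal law,
uniformly over convex sets. We give a short elementary proof, with the same
squared logarithmic dependence on the measure of the exceptional set.
It splits the sum into two halves and uses no truncation, no cumulants and
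no derivatives of characteristic functions.
\end{abstract}

\section{Introduction and Main Result}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^k$ with $\E X_j=0$
and $\operatorname{cov}(X_j)=I$. Write $|\cdot|$ for the Euclidean norm,
$\Phi$ for the standard normal law on $\R^k$, and $\mathfrak B$ for the
family of convex Borel sets. For $\theta$ on the unit sphere $S^{n-1}$, put
\[
\Delta(\theta)=\sup_{B\in\mathfrak B}
\Big|\PP\Big(\sum_{j=1}^n\theta_jX_j\in B\Big)-\Phi(B)\Big|.
\]
For identically distributed summands and equal weights $\theta_j=n^{-1/2}$,
Sazonov's theorem \cite{S68} gives $\Delta(\theta)\le C(k)\E|X_1|^3/\sqrt n$.
A sum of $n$ random signs has atoms of order $n^{-1/2}$, so further moment
assumptions do not improve this rate.

Choosing the weights according to the uniform probability measure
$\lambda_{n-1}$ on $S^{n-1}$ does improve it. For $k=1$, Klartag and Sodin
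\cite{KS} obtained the rate $1/n$ for most $\theta$, provided the average
fourth moment is bounded. Bobkov \cite{B20} reached $n^{-3/2}$ for
identically distributed variables with five moments by adding an Edgeworth
correction. The book \cite{BCG} surveys the subject, and Klartag \cite{K26}
recently proved the rate $1/n$ for typical one-dimensional marginals of
isotropic log-concave vectors.

The subject of this note is the following extension of the Klartag--Sodin
theorem to all dimensions, due to Ayvazyan and Ulyanov \cite{AU}.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^k$ with $\E X_j=0$,
$\operatorname{cov}(X_j)=I$ and $\delta_j^4=\E|X_j|^4<\infty$. Put
$\delta^4=\frac1n\sum_{j=1}^n\delta_j^4$. For every $\rho\in(0,1)$ there is a
Borel set $Q\subseteq S^{n-1}$ with $\lambda_{n-1}(Q)>1-\rho$ such that
\[
\Delta(\theta)\le C(k)\ln^2\Big(\frac e\rho\Big)\frac{\delta^4}{n}
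\qquad\text{for all }\theta\in Q,
\]
where $C(k)$ depends only on $k$.
\end{theorem}

In \cite{AU} the logarithmic factor is written as $\ln^2(1/\rho)$. For
$\rho\le1/2$ the two forms agree up to a factor of $6$. Some modification is
necessary as $\rho\to1$: if $n=k=1$ and $X_1$ is a random sign, then
$\Delta\ge1/2$ on the whole sphere.

The proof in \cite{AU} combines the method of \cite{KS} with the theory of
asymptotic expansions in \cite{BR}. It truncates the summands, corrects their
means and covariances, and estimates the derivatives up to order $k+1$ of a
cumulant expansion. It also uses the Carlen--Lieb--Loss inequality on the
sphere and moment inequalities for sums with stretched exponential tails.
Ayvazyan's later work on Edgeworth corrections \cite{A24} builds on the same
scheme. We know of no other proof for $k\ge2$.

Our proof starts from independent Gaussian weights and splits the sum into
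two halves. Let $F_1,F_2$ be the laws of the halves for fixed weights, let
$G_1,G_2$ be the centered normal laws with the same covariances, and put
$H_m=F_m-G_m$. Then
\begin{equation}\label{split}
F_1*F_2-G_1*G_2=H_1*G_2+H_2*G_1+H_1*H_2 .
\end{equation}
Each of the first two terms has a Gaussian factor, so it suffices to test
$H_m$ against smooth functions. This needs only Taylor's formula. The last
term is a convolution of two errors, and at bounded frequencies its Fourier
transform is typically of order $n^{-2}$. After smoothing at scale $1/n$,
we can therefore afford to bound its mass in a ball by the volume of the ball
times the supremum of its density. This crude bound replaces the derivative
estimates, and so removes the need for truncation.

Identity \eqref{split} is the two-factor case of Bergstr\"om's convolution
expansion \cite{Be}. Zhilova \cite[Section 2.1]{Z26} also controls each of two
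blocks with the Gaussian counterpart of the other, in a coupling argument for
bounds of order $n^{-1/2}$. The four lemmas below are variants of known
estimates, and their sources are indicated where they appear. The contribution
of this note is to show that, through \eqref{split}, they suffice for
Theorem~\ref{main}.

\section{Notation and auxiliary results}

\emph{Notation.} The letter $C$ and the constants implicit in $O(\cdot)$
depend only on $k$. For a multi-index $\alpha$ of order $|\alpha|$, the symbols
$x^\alpha$, $\alpha!$ and $D^\alpha$ have their usual meaning. The Fourier
transform of a finite signed measure $H$ is
$\widehat H(t)=\int e^{i\langle t,x\rangle}H(dx)$. Since the coordinates of
$X_j$ have variance one, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mom}
\delta_j^4\ge k^2\ge1,\qquad
|\E X_j^\alpha|\le\delta_j^2\le\delta_j^4\quad\text{for }|\alpha|=3 .
\end{equation}

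Let $Z_1,\dots,Z_n$ be independent vectors with law $\Phi$. For $w\in\R^n$ and
$J\subseteq\{1,\dots,n\}$, denote by $F_J$ and $G_J$ the laws of
$\sum_{j\in J}w_jX_j$ and $\sum_{j\in J}w_jZ_j$, and put
\[
H_J=F_J-G_J,\qquad
L_J=\sum_{|\alpha|=3}\Big|\sum_{j\in J}w_j^3\,\E X_j^\alpha\Big|
+\sum_{j\in J}w_j^4\delta_j^4 .
\]
The symbols $\PP$ and $\E$ always treat $w$ as fixed. Under $\PP_w$ and $\E_w$,
the weights $w_1,\dots,w_n$ are independent normal variables with mean $0$ and
variance $1/n$, and we write $\|\xi\|_q=(\E_w|\xi|^q)^{1/q}$. Throughout,
$p\ge2$ is an even integer and
\[
\eta=\frac{p^2\delta^4}{n}.
\]

We use two textbook inequalities. The first is Khintchine's: for independent
random signs $\epsilon_j$ and real $a_j$, the $L^p$ norm of $\sum\epsilon_ja_j$
is at most $(p\sum a_j^2)^{1/2}$. The second is the Chernoff bound for a
chi-square variable with $N$ degrees of freedom \cite[Example 2.11]{W}:
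\begin{equation}\label{chi}
\PP\big(|\chi_N^2/N-1|\ge x\big)\le2e^{-Nx^2/8},\qquad 0<x<1 .
\end{equation}

\begin{lemma}\label{smooth}
Let $f\colon\R^k\to\mathbb C$ be a smooth function with $|D^\alpha f|\le M$ for
all $|\alpha|\le4$. Then, for every $w$ and $J$,
\[
\Big|\int f\,dH_J\Big|\le CML_J .
\]
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method, in the continuous form employed by
Knowles and Yin \cite{KY}. Assume that $M=1$. For $s\in[0,1]$, let $Y_j$ have
law $s\,\mathrm{Law}(X_j)+(1-s)\Phi$, the $Y_j$ being independent of one another
and of all $X_l,Z_l$. Put
\[
S=\sum_{j\in J}w_jY_j,\qquad S_j=S-w_jY_j,\qquad u(s)=\E f(S).
\]
Then $u$ is a polynomial, $u(1)-u(0)=\int f\,dH_J$, and the product rule gives
\[
u'(s)=\sum_{j\in J}\big[\E f(S_j+w_jX_j)-\E f(S_j+w_jZ_j)\big].
\]
Expand $f$ to third order at $S_j$. The moments of $X_j$ and $Z_j$ agree up to
order two, the third moments of $Z_j$ vanish, and
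$\E|Z_j|^4=k(k+2)\le3\delta_j^4$. So the $j$th bracket equals
\[
\sum_{|\alpha|=3}\frac{w_j^3\,\E X_j^\alpha}{\alpha!}\,\E D^\alpha f(S_j)
+O(w_j^4\delta_j^4).
\]
Moreover,
$|\E D^\alpha f(S_j)-\E D^\alpha f(S)|\le C|w_j|\,\E|Y_j|\le C|w_j|$.
By \eqref{mom}, replacing $S_j$ with $S$ thus costs only another
$O(w_j^4\delta_j^4)$. The factor $\E D^\alpha f(S)$ does not depend on $j$ and
has modulus at most one. Summing over $j$ gives $|u'(s)|\le CL_J$.
\end{proof}

\begin{lemma}\label{Lmoment}
For every $J$ we have $\|L_J\|_p\le C\eta$.
\end{lemma}

\begin{proof}
This is a moment version of \cite[Lemma 4.1]{KS}. For even $q$ we have
$\|w_j\|_q\le\sqrt{q/n}$. The triangle inequality therefore gives
\[
\Big\|\sum_{j\in J}w_j^4\delta_j^4\Big\|_p\le n\delta^4(4p/n)^2=16\eta .
\]
For $|\alpha|=3$, apply Khintchine's inequality to the signs of the $w_j$, then
\eqref{mom} and the triangle inequality in $L^{p/2}$:
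\[
\Big\|\sum_{j\in J}w_j^3\,\E X_j^\alpha\Big\|_p^2
\le p\,\Big\|\sum_{j\in J}w_j^6\delta_j^4\Big\|_{p/2}
\le p\,n\delta^4(3p/n)^3\le27\eta^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{decay}
If $J$ has at least $n/3$ elements, then for every $t\in\R^k$,
\[
\|\widehat H_J(t)\|_p\le2\exp\Big(-\frac1{54}\min\{|t|^2,\eta^{-1}\}\Big).
\]
\end{lemma}

\begin{proof}
We adapt the symmetrization in \cite[Section 3]{KS}, using $p$ copies of each
summand instead of two. We may assume that $t\ne0$. Take independent copies
$X_j^{(1)},\dots,X_j^{(p)}$ of $X_j$ and set
\[
\xi_j=\frac1{\sqrt p\,|t|}\sum_{l=1}^p(-1)^l\langle t,X_j^{(l)}\rangle .
\]
Then $\E\xi_j^2=1$ and $\E\xi_j^4\le(\delta_j^4+3(p-1))/p\le3\delta_j^4$. Since
$p$ is even,
$|\E e^{iw_j\langle t,X_j\rangle}|^p=\E e^{iw_j\sqrt p\,|t|\xi_j}$.
Average this identity over $w_j$. For any $a$ with $0\le a\le p|t|^2/(2n)$, the
inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields
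\[
\E_w\big|\E e^{iw_j\langle t,X_j\rangle}\big|^p
=\E e^{-p|t|^2\xi_j^2/(2n)}
\le\E e^{-a\xi_j^2}
\le1-a+\tfrac32a^2\delta_j^4
\le\exp\big(-a+\tfrac32a^2\delta_j^4\big).
\]
Choose $a=\min\{p|t|^2/(2n),\,1/(9\delta^4)\}$. As the weights are independent,
\[
\E_w|\widehat F_J(t)|^p\le\exp\big(-\tfrac13an+\tfrac32a^2n\delta^4\big)
\le e^{-an/6}.
\]
The same bound holds for $\widehat G_J(t)$, because in that case $\xi_j$ is
standard normal and $\E\xi_j^4=3\le3\delta_j^4$. Now take $p$th roots and note
that $an/(6p)=\min\{|t|^2/12,\,p/(54\eta)\}$.
\end{proof}

Let $\mathfrak A$ consist of the convex subsets of $\R^k$ and their complements.
All these sets are Lebesgue measurable. For $A\subseteq\R^k$ and $r>0$, define
the open set $A^r=A+(-r,r)^k$.

\begin{lemma}\label{boundary}
If $A\in\mathfrak A$ and $r>0$, then $A^r\in\mathfrak A$ and
$\Phi(A^r)\le\Phi(A)+kr$.
\end{lemma}

\begin{proof}
Bounds of this kind are classical \cite[Section 3]{BR}; for a similar use of
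line sections, see \cite[Lemma 2.3]{Z26}. Let $T$ be the segment $(-r,r)$ on one
coordinate axis. If $A$ is convex, so is $A+T$. If $A^c$ is convex, so is
$(A+T)^c=\bigcap_{y\in T}(A^c+y)$. Hence $A+T\in\mathfrak A$.

A line parallel to $T$ meets $A$ in an interval or the complement of an
interval, so it meets $(A+T)\setminus A$ in a set of length at most $2r$.
Fubini's theorem gives $\Phi(A+T)-\Phi(A)\le2r/\sqrt{2\pi}\le r$. Apply this to
each of the $k$ axes in turn.
\end{proof}

Letting $r\to0$ in Lemma~\ref{boundary}, we see that $\Delta(\theta)$ is the
supremum of $\PP(\sum_j\theta_jX_j\in A)-\Phi(A)$ over open $A\in\mathfrak A$.
By Fatou's lemma, $\Delta$ is therefore lower semicontinuous, and in particular
Borel measurable.

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Under $\PP_w$, the vector $w/|w|$ has law $\lambda_{n-1}$. We shall prove that,
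for every even $p\ge2$,
\begin{equation}\label{goal}
\|\Delta(w/|w|)\|_p\le C_0\eta=C_0\,p^2\delta^4/n,
\end{equation}
where $C_0$ depends only on $k$. This implies the theorem. Indeed, let $p$ be
the least even integer greater than $\ln(1/\rho)$, so that
$2\le p\le2\ln(e/\rho)$. By Markov's inequality, the set
$Q=\{\theta:\Delta(\theta)\le eC_0\eta\}$ has measure at least
$1-e^{-p}>1-\rho$.

Since $\Delta\le1$, in proving \eqref{goal} we may assume that $\eta\le1$, and
hence that $n\ge4$. Partition $\{1,\dots,n\}$ into sets $J_1,J_2$ with between
$n/3$ and $2n/3$ elements each. For $m=1,2$, write $F_m,G_m,H_m,L_m$ for the
objects attached to $J_m$. Put $F=F_1*F_2$ and $G=G_1*G_2$. The law $G$ is
centered normal with covariance $|w|^2I$, and dilations preserve
$\mathfrak B$, so
\[
\Delta(w/|w|)=\sup_{B\in\mathfrak B}|F(B)-G(B)|.
\]
The covariance of $G_m$ is $\sigma_m^2I$, where
$\sigma_m^2=\sum_{j\in J_m}w_j^2$. Let $\Omega$ be the event that both
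$\sigma_1^2$ and $\sigma_2^2$ lie in $[1/4,1]$. By \eqref{chi} with $x=1/4$,
\begin{equation}\label{bad}
\PP_w(\Omega^c)^{1/p}\le\big(4e^{-n/384}\big)^{1/p}\le Cp/n\le C\eta .
\end{equation}
In Steps 1 and 2 we fix $w\in\Omega$, so that $1/2\le|w|^2\le2$.

\medskip\noindent
\emph{Step 1. Smoothing and restriction to a ball.}
Fix a smooth probability density, depending only on $k$, with compact support
in $(-1,1)^k$. Let $K$ be the law of $\eta U$, where $U$ has this density. Then
$K$ is concentrated on $(-\eta,\eta)^k$, and
\begin{equation}\label{kernel}
|\widehat K|\le1,\qquad\int|\widehat K(t)|\,dt\le C\eta^{-k}.
\end{equation}
Put
\[
V=\sup_A\,\big((F-G)*K\big)(A)=\sup_A\,\big((G-F)*K\big)(A).
\]
Both suprema are over all Borel sets, and passing to complements shows that
they are equal. For a Borel set $A\in\mathfrak A$, Lemma~\ref{boundary},
rescaled by $|w|$, gives
\[
F(A)\le(F*K)(A^\eta)\le(G*K)(A^\eta)+V\le G(A^{2\eta})+V\le G(A)+3k\eta+V .
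\]
Applying this to $B\in\mathfrak B$ and to its complement, we get
$\Delta(w/|w|)\le V+3k\eta$.

Define $R\ge1$ by
\[
R^{2k+8}=\eta^{-1},
\]
and let $B_R=\{x:|x|\le R\}$. The moment of order $2k+8$ of $G*K$ is at most
$C$, so $(G*K)(B_R^c)\le C\eta$. Since $F*K$ is nonnegative, every Borel set $A$
satisfies
\[
\big((G-F)*K\big)(A)\le\big((G-F)*K\big)(A\cap B_R)+C\eta .
\]
Thus no tail estimate for $F$ is needed. The second formula for $V$ now gives
\begin{equation}\label{local}
\Delta(w/|w|)\le C\eta+\sup_{A\subseteq B_R}\big|\big((F-G)*K\big)(A)\big| .
\end{equation}

\medskip\noindent
\emph{Step 2. The three terms of \eqref{split}.}
Let $A\subseteq B_R$ be a Borel set, and let $g_2$ be the density of $G_2$.
Then
\[
(H_1*G_2*K)(A)=\int f\,dH_1,\qquad\text{where}\quad
f(x)=\int K(A-y)\,g_2(y-x)\,dy .
\]
Since $\sigma_2\ge1/2$, we have $|D^\alpha f|\le\int|D^\alpha g_2|\le C$ for
$|\alpha|\le4$. Lemma~\ref{smooth} gives $|(H_1*G_2*K)(A)|\le CL_1$. In the same
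way, $|(H_2*G_1*K)(A)|\le CL_2$.

By Fourier inversion, the density of $H_1*H_2*K$ is bounded in absolute value
by
\[
W=\int\big|\widehat H_1(t)\,\widehat H_2(t)\,\widehat K(t)\big|\,dt .
\]
Hence $|(H_1*H_2*K)(A)|\le CR^kW$. Insert these three bounds into
\eqref{local}, using \eqref{split}. Since $\Delta\le1$ outside $\Omega$, we
obtain, for every $w\ne0$,
\begin{equation}\label{pointwise}
\Delta(w/|w|)\le C\big(\eta+L_1+L_2+R^kW\big)+\mathbf 1_{\Omega^c}.
\end{equation}

\medskip\noindent
\emph{Step 3. Averaging over the weights.}
By \eqref{pointwise}, \eqref{bad} and Lemma~\ref{Lmoment}, it remains to show
that $R^k\|W\|_p\le C\eta$. The variables $\widehat H_1(t)$ and
$\widehat H_2(t)$ depend on disjoint sets of weights, so they are independent
under $\PP_w$. Minkowski's integral inequality gives
\[
\|W\|_p\le\int\|\widehat H_1(t)\|_p\,\|\widehat H_2(t)\|_p\,
|\widehat K(t)|\,dt .
\]
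For $|t|\le R$, apply Lemma~\ref{smooth} to $f(x)=e^{i\langle t,x\rangle}$ with
$M=R^4$, and then Lemma~\ref{Lmoment}. For $|t|>R$, apply Lemma~\ref{decay},
noting that $\eta^{-1}\ge R^2$. We find that, for $m=1,2$,
\[
\|\widehat H_m(t)\|_p\le
\begin{cases}
CR^4\eta,&|t|\le R,\\
2e^{-R^2/54},&|t|>R.
\end{cases}
\]
By \eqref{kernel} and the definition of $R$,
\[
R^k\|W\|_p\le CR^{2k+8}\eta^2+CR^k\eta^{-k}e^{-R^2/27}
=C\eta\Big(1+R^{k+(k+1)(2k+8)}e^{-R^2/27}\Big).
\]
The expression in parentheses is bounded for $R\ge1$ by a constant depending
only on $k$. This proves \eqref{goal}, and with it the theorem.
\end{proof}

\end{document}
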